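# The Computational Price of Confidence in Distribution-Free Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression is possible with no assumption on the covariates, provided the response has a bounded conditional second moment. The known estimator with nearly optimal deviations in this setting searches an exponentially large set, and it has been open whether an efficient one exists. We show that the answer depends on the failure probability $\delta$. We give an estimator with the optimal excess risk $O((d+\log(1/\delta))/n)$ that runs in time polynomial in $n$, $d$ and $1/\delta$. We then prove that time polynomial in $n$, $d$ and $\log(1/\delta)$ is impossible, assuming subexponential hardness of learning parity with noise. This holds for improper estimators, for binary data, and even if the rate may lose any polylogarithmic factor. Under a planted sparse vector conjecture the loss is polynomial, and the optimal rate requires time $\exp(\log^{1-o(1)}(1/\delta))$.

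## 1 Introduction

A regression method is usually run once, on one dataset, so its guarantee should hold with high probability. For least squares in dimension $d$, the benchmark is an excess risk of order $(d+\log(1/\delta))/n$ with probability $1-\delta$. Guarantees of this type survive heavy tails when the covariates satisfy moment equivalence or small-ball conditions (Audibert and Catoni, 2011; Lugosi and Mendelson, 2020). Hopkins (2020) showed that optimal confidence for mean estimation is attainable in polynomial time. Cherapanamjeri et al. (2020) obtained polynomial-time results for regression, again under conditions on the covariates.

Without such conditions the picture is incomplete. The predictor of Forster and Warmuth (2002) is efficient and has expected excess risk $O(d/n)$ for every covariate law. Mourtada, Vaškevičius and Zhivotovskiy (2021) showed that it can nevertheless have constant excess risk with constant probability. They constructed a different estimator with excess risk $O((d\log(n/d)+\log(1/\delta))/n)$. It aggregates over an exponentially large net of truncated linear functions, which leaves open whether such a guarantee can be obtained efficiently. The later high-probability bounds of van der Hoeven et al. (2023) require bounded covariates and a bounded comparator.

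**Our Contributions.** We answer this question for both usual meanings of efficiency.

- If the running time may be polynomial in $1/\delta$, the answer is yes. Randomly thinning the sample and its labels gives the optimal rate, without the factor $\log(n/d)$ (Theorem 3.2).
- If the running time must be polynomial in $\log(1/\delta)$, the answer is no, under a standard assumption on noisy parities (Theorem 4.2). Efficient estimators cannot guarantee even a small constant excess risk in a regime where the optimal rate vanishes.
- Under a planted sparse vector conjecture, at $\delta=e^{-d}$, efficient estimators need $d^{4/3-o(1)}$ observations where $O(d)$ suffice statistically (Theorem 4.3).

Thus linear regression has a gap between statistics and computation with i.i.d. data, no sparsity constraint and no contamination. The gap comes from the demand for high confidence. All proofs are in the appendix.

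## 2 Preliminaries for distribution-free regression

### 2.1 Notation

Let $(X,Y)$ have law $P$ on $\mathbb R^d\times\mathbb R$, and let $\mu(x)=E[Y\mid X=x]$. The risk and excess risk of a predictor $g$ are
$$R_P(g)=E(g(X)-Y)^2,\qquad \mathcal E(g)=R_P(g)-\inf_{w\in\mathbb R^d}R_P(w),$$
where $w$ is identified with the function $\langle w,\cdot\rangle$. We write $Ph$ for the expectation of $h$ under $P$, and $\operatorname{clip}$ for projection onto $[-1,1]$. The letter $C$ denotes absolute constants.

The statistical model consists of two conditions.

**C1)** *Independence:* the observations $(X_i,Y_i)_{i=1}^n$ are i.i.d. with law $P$.

**C2)** *Conditional second moment:* $E[Y^2\mid X]\le m^2$ almost surely, for a known $m$.

Nothing is assumed about $X$, and $\mu$ need not be linear. By rescaling the labels, we take $m=1$ except in the statement of Theorem 3.2.

### 2.2 Defining accuracy and efficiency

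An estimator is a randomized algorithm that receives the sample and $\delta$ and returns a predictor $\hat g$, which need not be linear. It is *$\varepsilon$-accurate at $(n,d,\delta)$* if $\mathcal E(\hat g)\le\varepsilon$ with probability at least $1-\delta$ whenever C1 and C2 hold. The terms $d/n$ and $\log(1/\delta)/n$ are both unavoidable (Shamir, 2015; Devroye et al., 2016).

Running time includes the time to evaluate $\hat g$ at a point. An estimator is *efficient* if its running time is polynomial in $n$, $d$ and $\log(1/\delta)$. We count arithmetic operations for real inputs and bit operations for binary inputs.

### 2.3 Leave-one-out prediction and suffix averaging

Given $(x_i,y_i)_{i=1}^{2N}$, define
$$g_t(x)=\operatorname{clip}\Big(x^\top\Big(xx^\top+\sum_{i<t}x_ix_i^\top\Big)^{\dagger}\sum_{i<t}y_ix_i\Big),\qquad \bar g=\frac1N\sum_{t=N+1}^{2N}g_t. \tag{1}$$
Before clipping, $g_t(x)$ is the least squares fit at $x$ after the point $(x,0)$ is added to the first $t-1$ observations (Vovk, 2001; Azoury and Warmuth, 2001).

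Aden-Ali et al. (2023) used suffix averaging, with a forward and a backward martingale, to turn leave-one-out bounds into deviation bounds for bounded losses. Dughmi et al. (2024) treat the agnostic case. Two obstacles arise in our setting: the best linear predictor may be enormous at a few sample points, and the labels may be heavy-tailed.

## 3 Optimal confidence via random thinning

### 3.1 Thinning the sample and the labels

We remove both obstacles by guessing. At failure probability $e^{-\ell}$, only $O(\ell)$ sample points have harmful comparator values. A random half of the sample avoids all of them with probability $e^{-O(\ell)}$, as in random sample consensus (Fischler and Bolles, 1981).

For the labels, we set a random half to zero and double the rest. This preserves their conditional means and the design. We show that, with probability $e^{-O(\ell)}$, it also makes the relevant noise term as small as it would be for Gaussian noise.

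> **Algorithm 1: Candidate generation**
>
> **Input:** $4N$ observations and a level $\ell\ge1$.
>
> 1. Draw $K_1=\lceil \ell\,3^{800\ell}\rceil$ independent uniform subsets $I\subset[4N]$ of size $2N$.
> 2. Draw $K_2=\lceil4\ell e^{16\ell}\rceil$ independent uniform masks $\sigma\in\{0,1\}^{2N}$.
> 3. For each pair $(I,\sigma)$, list the observations of $I$ in index order, multiply the $j$th label by $2\sigma_j$, and form $\bar g$ as in (1).
>
> **Output:** the $K_1K_2$ resulting predictors.

**Theorem 3.1 (Existence of a good candidate).** *Assume C1, C2 and $N\ge800\ell$. With probability at least $1-6e^{-\ell}$, some output $g$ of Algorithm 1 satisfies $\mathcal E(g)\le C(d+\ell)/N$.*

### 3.2 Aggregation and the trade-off with running time

Aggregating $e^{O(\ell)}$ candidates costs only $O(\ell/n)$ in risk, so the guesses do not affect the rate. We use a midpoint rule with median-of-means comparisons, in the spirit of Lecué and Mendelson (2009) and Mourtada et al. (2021). Running Algorithm 1 on $k$ disjoint blocks reduces the number of guesses.

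> **Algorithm 2: Thinned regression**
>
> **Input:** $n$ observations, $\delta\in(0,1/2)$ and an integer $k\ge1$.
>
> 1. Set $L=\log(2/\delta)$, $\ell=2+L/k$, $N=\lfloor n/(8k)\rfloor$ and $n'=n-4kN$. Set $M=kK_1K_2$, $J=\lceil8\log(4M^2/\delta)\rceil$ and $r=4\sqrt{8J/n'}$. If $N<800\ell$ or $J>n'$, return zero.
> 2. Run Algorithm 1 independently on $k$ disjoint blocks of size $4N$, and pool the $M$ candidates.
> 3. Form $J$ groups of size $\lfloor n'/J\rfloor$ from the remaining data. For each pair of candidates $g,g'$, let $T(g,g')$ be the median of the group means of $(g(X)-Y)^2-(g'(X)-Y)^2$. Let $D(g,g')$ be the same statistic for $(g(X)-g'(X))^2$, and set $\hat\Delta=\sqrt{2D+r^2}$.
> 4. Keep $g$ if $T(g,g')\le r\hat\Delta(g,g')$ for all $g'$.
>
> **Output:** the midpoint of a kept pair maximizing $\hat\Delta$ (repetition allowed), or zero if nothing is kept.

**Theorem 3.2 (Risk and running time of thinned regression).** *Under C1 and C2, Algorithm 2 runs in time $\operatorname{poly}(n,d)\,(2/\delta)^{C/k}$. With probability at least $1-\delta$, its output satisfies*
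$$\mathcal E(\hat g)\le Cm^2\,\frac{kd+\log(2/\delta)}{n}.$$

**Computational considerations.** Constant $k$ gives the optimal rate in time $\operatorname{poly}(n,d,1/\delta)$, and the exponent of $1/\delta$ can be made any positive constant. In particular, the optimal rate is attainable in polynomial time whenever $\delta\ge n^{-O(1)}$. For arbitrary $\delta$, taking $k=\lceil L/\log n\rceil$ gives an efficient estimator with excess risk
$$\frac{Cm^2}{n}\Big(d+L+\frac{dL}{\log n}\Big). \tag{2}$$
We have not optimized the constants.

## 4 Lower bounds for efficient estimators

### 4.1 High confidence implies robustness

A sample with a small fraction of outliers is an unlikely but possible sample from a law under which the outliers are too rare to matter. An estimator with very small failure probability must therefore handle it.

Such changes of measure underlie the statistical lower bounds of Devroye et al. (2016). Prasad et al. (2019) relate heavy tails to contamination. Georgiev and Hopkins (2022) derive computational gaps for private estimators from high confidence.

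**Theorem 4.1 (Robustness of accurate estimators).** *Let $Q=(1-\eta)Q_0+\eta Q_1$ be a law on $\mathbb R^d\times\{\pm1\}$. Suppose some $w$ satisfies $R_{Q_0}(w)\le R_0$ and $\eta R_{Q_1}(w)\le\Lambda$. Let an estimator be $\varepsilon$-accurate at $(n,d,\delta)$, where $0<\varepsilon\le\Lambda$. Given $n$ i.i.d. observations from $Q$, its output satisfies*
$$R_Q(\operatorname{clip}\hat g)\le R_0+2\varepsilon+4\eta,$$
*except with probability at most*
$$\frac{n\eta\log(\Lambda/\varepsilon)+\log2}{\log(1/\delta)}.$$

The size $\Lambda$ of the outliers enters only through its logarithm. Both reductions below rely on this.

### 4.2 Hardness from noisy parities

In learning parity with noise, one observes pairs $(x,y)$ with $x$ uniform on $\{\pm1\}^p$. Under the null, $y$ is an independent uniform sign. Under the alternative, $y=\xi\prod_{i\in S}x_i$ for an unknown $S\subset[p]$, where $\xi$ is an independent sign with mean $\gamma$.

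**C3)** *Hardness of noisy parities:* for some constants $\gamma\in(0,1)$ and $\alpha\in(1/2,1)$, no randomized algorithm running in time $2^{O(p^\alpha)}$ distinguishes the two cases with error $o(1)$, uniformly over $S$.

The best known algorithms take time $2^{O(p/\log p)}$ (Blum et al., 2003), so C3 is believed to hold for every $\alpha<1$. Assumptions of this kind are used in cryptography (Yu and Zhang, 2016).

**Theorem 4.2 (No efficient estimator has optimal confidence).** *Assume C3. Fix an integer $K\ge2$ and a number $0<c<2-1/\alpha$. No efficient estimator is $(\gamma^2/4)$-accurate, for all large $d$, at*
$$n=d^K,\qquad \log(1/\delta)=\big\lceil n\exp(-(\log d)^c)\big\rceil .$$
*This holds even if accuracy is required only for laws on $\{\pm1\}^d\times\{\pm1\}$.*

At these parameters, the optimal excess risk is $O(\exp(-(\log d)^c))$, which vanishes faster than any power of $1/\log n$. The theorem therefore rules out the rate of Mourtada et al. (2021), with any additional polylogarithmic factor. It also rules out much weaker guarantees, such as $\sqrt{(d^{100}+\log(1/\delta))/n}$.

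The proof uses the fact that a parity agrees with a low-degree polynomial outside a tail event. Daniely (2016) used this device to prove hardness of agnostically learning halfspaces.

### 4.3 A polynomial gap from planted sparse vectors

In the planted sparse vector problem, one observes vectors $Z_i\in\mathbb R^{d+1}$. Under the null, they are i.i.d. standard Gaussian. Under the alternative,
$$Z_i=v_i\omega+(I-\omega\omega^\top)G_i,$$
where $\omega$ is uniform on the unit sphere, the $G_i$ are standard Gaussian, the $v_i$ have law $\nu_d$, and all these variables are independent.

**C4)** *Hardness of planted sparse vectors, with parameters $(a,c)$:* there are laws $\nu_d$ with $Ev^2\le1$ and $\Pr(|v|>1/d)\le d^{-a}$ for which no test using at most $d^{1+a}$ observations and time $\exp(O(d^c))$ has error $o(1)$.

Mao and Wein (2021) study the polynomial-time threshold of this problem, which corresponds to $a=1/3$. The low-degree heuristic predicts C4 whenever $0<a<1/3$ and $0<c<1-3a$. Appendix B gives the supporting calculation, but C4 remains a conjecture. Related hidden-direction models give lower bounds for regression with contaminated data (Diakonikolas et al., 2019; Adil et al., 2026).

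**Theorem 4.3 (Polynomial gap and nearly exponential time).** *Assume C4 for some $a,c>0$. No estimator with running time $\exp(O(d^c))$ is $(1/10)$-accurate, for all large $d$, at $n=\lfloor d^{1+a}/\log^2d\rfloor$ and $\delta=e^{-d}$.*

Suppose C4 holds throughout the predicted range, and take $\delta=e^{-d}$. Letting $a$ approach zero shows that the optimal rate requires time $\exp(\log^{1-o(1)}(1/\delta))$, which nearly matches Theorem 3.2. Letting $a$ approach $1/3$ shows that efficient estimators need $d^{4/3-o(1)}$ observations for constant accuracy. By (2), $O(d^2/\log d)$ observations suffice. We do not determine the exact exponent between $4/3$ and $2$.

## References

- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *FOCS*.
- Adil, D., Błasiok, J., Chen, H., and Sridharan, D. N. (2026). On efficient robust regression with subquadratic samples. Preprint.
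- Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Annals of Statistics*.
- Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
- Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*.
- Cherapanamjeri, Y., Hopkins, S., Kathuria, T., Raghavendra, P., and Tripuraneni, N. (2020). Algorithms for heavy-tailed statistics: regression, covariance estimation, and beyond. *STOC*.
- Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
- Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*.
- Diakonikolas, I., Kong, W., and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *SODA*.
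- Dughmi, S., Kalayci, Y., and York, G. (2024). Is transductive learning equivalent to PAC learning? arXiv:2405.05190.
- Fischler, M. and Bolles, R. (1981). Random sample consensus. *Communications of the ACM*.
- Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. *JCSS*.
- Georgiev, K. and Hopkins, S. (2022). Privacy induces robustness: information-computation gaps and sparse mean estimation. *NeurIPS*.
- Hopkins, S. (2020). Mean estimation with sub-Gaussian rates in polynomial time. *Annals of Statistics*.
- Lecué, G. and Mendelson, S. (2009). Aggregation via empirical risk minimization. *PTRF*.
- Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *JEMS*.
- Mao, C. and Wein, A. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *GAFA*.
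- Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Mathematical Statistics and Learning*.
- Prasad, A., Balakrishnan, S., and Ravikumar, P. (2019). A unified approach to robust mean estimation. Preprint.
- Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *JMLR*.
- van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. Preprint.
- Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*.
- Yu, Y. and Zhang, J. (2016). Cryptography with auxiliary input and trapdoor from constant-noise LPN. *CRYPTO*.

## Appendix A. Proofs

### A.1 Proofs for random thinning

The square-integrable linear functions form a finite-dimensional subspace of $L^2(P)$, so there is a best linear predictor $b$. By C2, we may take $|\mu|\le1$. For $a\in[-1,1]$, define
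$$F(a,x)=(a-\mu(x))^2-(b(x)-\mu(x))^2,\qquad V(a,x)=(a-b(x))^2 .$$
We write $F(g)$ for the function $x\mapsto F(g(x),x)$, so that $\mathcal E(g)=PF(g)$.

Let $F_0$ and $V_0$ be $F$ and $V$ multiplied by $\mathbf 1\{|b|\le40\}$, and let $\varphi=b^2\mathbf 1\{|b|>40\}$. Where $|b|>40$,
$$F\le4-(|b|-1)^2\le-0.9b^2,\qquad F+\tfrac13V\ge-(|b|+1)^2+\tfrac13(|b|-1)^2\ge-0.75b^2.$$
Hence, everywhere,
$$F\le F_0-0.9\varphi,\qquad F_0+\tfrac13V_0\le F+\tfrac13V+0.75\varphi. \tag{3}$$

For covariates $X_1,\dots,X_{2N}$, let $H_t$ be the orthogonal projection onto the column space of the design matrix of the first $t$ points. Pad it with zeros to size $2N\times2N$, and set
$$A=\sum_{t=N+1}^{2N}\frac{H_t}t,\qquad c_i=\sum_{t=\max(i,N+1)}^{2N}\frac1t .$$
Then $0\preceq A\preceq I$, $\operatorname{tr}A\le d$, $0\le c_i\le1$ and $\sum_ic_i=N$. With $\mu$ also denoting the vector $(\mu(X_i))_i$, put
$$U(y)=(y-\mu)^\top A(y-\mu)+\sum_iA_{ii}|y_i|. \tag{4}$$

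The first lemma uses the two martingales of Aden-Ali et al. (2023). A quadratic term absorbs their variance, as in van der Hoeven et al. (2023).

**Lemma A.1.** *Let $(X_i,y_i)_{i\le2N}$ be i.i.d. from any law, with covariate marginal $P_0$. For every $u>0$, with probability at least $1-2e^{-u}$,*
$$\sum_{t=N+1}^{2N}P_0F_0(g_t)\le30000u+32U(y)+0.75\sum_ic_i\varphi(X_i).$$

*Proof.* We first prove a deterministic leave-one-out inequality. Fix $t$, restrict all vectors to the first $t$ points, and write $H=H_t$, $f=Hy$ and $e=y-\mu$. Since $Hb=b$,
$$\|f-\mu\|^2-\|b-\mu\|^2=\|He\|^2-\|H\mu-b\|^2,$$
$$\tfrac12\|f-b\|^2\le\|He\|^2+\|H\mu-b\|^2 .$$
Let $\bar f_i=\operatorname{clip}f_i$. Since $|\mu_i|\le1$, we have $(f_i-\mu_i)^2\ge(\bar f_i-\mu_i)^2+(f_i-\bar f_i)^2$. By Cauchy–Schwarz, $(f_i-\bar f_i)^2+\frac12(f_i-b_i)^2\ge\frac13(\bar f_i-b_i)^2$. Combining these four facts gives
$$\sum_{i\le t}(F+\tfrac13V)(\bar f_i,X_i)\le2\|He\|^2 .$$

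The rule in (1), trained on the other $t-1$ points, predicts $a_i=\operatorname{clip}(f_i-H_{ii}y_i)$ at $X_i$. The function $F_0+V_0/3$ is $32$-Lipschitz in $a\in[-1,1]$. By (3),
$$\sum_{i\le t}(F_0+\tfrac13V_0)(a_i,X_i)\le2\|He\|^2+32\sum_{i\le t}H_{ii}|y_i|+0.75\sum_{i\le t}\varphi(X_i). \tag{5}$$

Now let $W_t=(F_0+V_0/6)(g_t(X_t),X_t)$ and $S_t=V_0(g_t(X_t),X_t)$. The factorization $F=(a-b)(a+b-2\mu)$ gives $|W_t|\le50\sqrt{S_t}\le2050$. Take $\lambda=1/15000$. Since $e^z\le1+z+z^2$ for $|z|\le1$, every $\sigma$-field $\mathcal G$ satisfies
$$E[e^{\pm\lambda W_t}\mid\mathcal G]\le\exp\big(\lambda E[\pm W_t+S_t/6\mid\mathcal G]\big). \tag{6}$$

Apply (6) with the minus sign and the natural filtration. Markov's inequality for the resulting supermartingale gives, with probability at least $1-e^{-u}$,
$$\sum_tP_0F_0(g_t)\le\sum_tW_t+u/\lambda .$$

Next let $\mathcal G_t$ be generated by the multiset of the first $t$ observations and by all later observations. These $\sigma$-fields increase as $t$ decreases. The variable $W_t$ is $\mathcal G_{t-1}$-measurable, because $g_t$ is symmetric in its training points. Applying (6) with the plus sign in reverse time gives, with probability at least $1-e^{-u}$,
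$$\sum_tW_t\le\sum_tE[W_t+S_t/6\mid\mathcal G_t]+u/\lambda .$$
By exchangeability, the $t$th conditional expectation is $1/t$ times the left side of (5). Summing over $t$ proves the lemma. ∎

The second lemma handles the labels. It uses a sequential change of measure in the style of Marton (1996).

**Lemma A.2.** *Let $Y_1,\dots,Y_{2N}$ be independent, with means $\mu_i$ and $EY_i^2\le1$. Let $A$ be deterministic, with $0\preceq A\preceq I$ and $\operatorname{tr}A\le d$, and define $U$ by (4). With probability at least $1-e^{-\ell}$ over $Y$, at least a fraction $e^{-16\ell}/4$ of all masks $\sigma$ satisfy*
$$U\big((2\sigma_iY_i)_i\big)\le20d+32\ell. \tag{7}$$

*Proof.* Let $B$ be the set of label vectors for which the fraction is smaller, and suppose $\Pr(Y\in B)>e^{-\ell}$. For the rest of the proof, draw $Y$ from its law conditioned on $B$. This law has relative entropy at most $\ell$ with respect to the original product law $\bigotimes_iP_i$.

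Let $q_i$ be the conditional density of $Y_i$ given $Y_{<i}$, with respect to $P_i$. Put $\kappa_i=\int(\sqrt{q_i}-1)^2dP_i$. Since $\kappa_i\le\int q_i\log q_i\,dP_i$, the chain rule gives $E\sum_i\kappa_i\le\ell$.

Set $w_i=\min(1,1/q_i(Y_i))$. Given $Y$, draw independent $\sigma_i\sim\operatorname{Bernoulli}(w_i/2)$, and let $Y_i'=2\sigma_iY_i$. Let $E_i$ denote expectation given $(Y_{<i},\sigma_{<i})$. Under this conditioning $Y_i$ still has density $q_i$, and $w_iq_i=\min(q_i,1)$. Therefore
$$E_i|Y_i'|\le1,\qquad E_i(Y_i')^2\le2,\qquad E_iY_i'=\mu_i-\beta_i,$$
where $\beta_i=\int y(1-q_i)_+\,dP_i$. By Cauchy–Schwarz, $\beta_i^2\le\int(1-q_i)_+^2dP_i\le4\kappa_i$.

The variables $\zeta_i=Y_i'-E_iY_i'$ are orthogonal, with second moments at most $2$. Since $Y'-\mu=\zeta-\beta$,
$$EU(Y')\le2E\zeta^\top A\zeta+2E\|\beta\|^2+\operatorname{tr}A\le5d+8\ell .$$
Also,
$$E\sum_i(1-w_i)^2=E\sum_i\int_{q_i>1}\frac{(q_i-1)^2}{q_i}\,dP_i\le4E\sum_i\kappa_i\le4\ell .$$
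By Markov's inequality, (7) and $\sum_i(1-w_i)^2\le16\ell$ hold together with probability at least $1/2$.

On the other hand, fix $Y\in B$ with $\sum_i(1-w_i)^2\le16\ell$. The density of $\sigma$ with respect to the uniform law has second moment $\prod_i(1+(1-w_i)^2)\le e^{16\ell}$. By Cauchy–Schwarz and the definition of $B$, the conditional probability of (7) is strictly less than $(e^{16\ell}\cdot e^{-16\ell}/4)^{1/2}=1/2$. This is a contradiction. ∎

*Proof of Theorem 3.1.* Let $\tau=N\,P\varphi/(100\ell)$ and $G=\{x:\varphi(x)\le\tau\}$. Markov's inequality gives $P(X\notin G)\le100\ell/N\le1/8$. This also holds when $P\varphi=0$.

Let $O$ be the set of indices $i\le4N$ with $X_i\notin G$. Its expected size is at most $400\ell$. By a Chernoff bound, $|O|\le800\ell\le N$ except with probability $e^{-\ell}$. In that case, a uniform subset of size $2N$ avoids $O$ with probability
$$\prod_{j=0}^{|O|-1}\frac{2N-j}{4N-j}\ge3^{-800\ell}.$$
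So one of the $K_1$ subsets avoids $O$, except with a further probability $e^{-\ell}$.

Condition on $O$ and on the subsets, and consider the first subset that avoids $O$. Its observations are i.i.d. from $P_0=P(\cdot\mid X\in G)$, and the law of $Y$ given $X$ is unchanged. We use three events for this subset.

1. *The comparator term is small.* The variables $c_i\varphi(X_i)$ are independent and lie in $[0,\tau]$. Apply the exponential Markov inequality with parameter $1/(10\tau)$, using $e^z\le1+1.1z$ on $[0,0.1]$. Except with probability $e^{-\ell}$,
$$\sum_ic_i\varphi(X_i)\le1.1N\,P_0\varphi+10\tau\ell\le\frac{1.2N\,P\varphi}{P(X\in G)}.$$
If $\tau=0$, this bound is trivial.

2. *Some mask is good.* Apply Lemma A.2 conditionally on the covariates. Except with probability $2e^{-\ell}$, one of the $K_2$ masks satisfies (7).

3. *Lemma A.1 holds for every mask.* For each of the $K_2$ random masks, the pairs $(X_i,2\sigma_iY_i)$ are i.i.d. Take $u=\ell+\log(2K_2)\le C\ell$. By a union bound, the conclusion of Lemma A.1 holds for all the masks, except with probability $e^{-\ell}$.

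The total failure probability is at most $6e^{-\ell}$. Since $F_0$ vanishes outside $G$, we have $PF_0(g)=P(X\in G)\,P_0F_0(g)$. For the good mask, it follows that
$$\frac1N\sum_tPF_0(g_t)\le\frac{C(d+\ell)}N+0.9P\varphi .$$
By convexity and (3), $\mathcal E(\bar g)\le N^{-1}\sum_tPF(g_t)\le C(d+\ell)/N$. ∎

*Proof of Theorem 3.2.* We have $M\le ke^{C\ell}$ and $J\le C(k+L)$. If step 1 returns zero, then $n\le C(k+L)$, and the claim follows from $\mathcal E(0)\le1$.

Otherwise, each block fails the conclusion of Theorem 3.1 with probability at most $6e^{-\ell}\le e^{-L/k}$, independently of the others. Except with probability $\delta/2$, the best candidate $g^*$ therefore satisfies
$$\mathcal E(g^*)\le C(d+\ell)/N\le C(kd+L)/n .$$

Condition on the candidates, and let $\Delta(g,g')=\|g-g'\|_{L^2(P)}$. The candidates take values in $[-1,1]$. By C2, the two variables in step 3 have standard deviations at most $4\Delta$. By Chebyshev's inequality, each group mean errs by more than $r\Delta$ with probability at most $1/4$. By Hoeffding's inequality, each median does so with probability at most $e^{-J/8}$. Thus, except with probability $\delta/2$, all pairs satisfy
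$$|T(g,g')-R_P(g)+R_P(g')|\le r\Delta,\qquad |D-\Delta^2|\le r\Delta .$$
The second inequality gives $\Delta\le\hat\Delta\le2(\Delta+r)$.

It follows that $g^*$ is kept, and that every kept $g$ satisfies $R_P(g)-R_P(g^*)\le2r\hat\Delta(g,g^*)$. Let $(g,g')$ be the selected pair and $\Delta$ its distance. The parallelogram identity and the maximality of $\hat\Delta(g,g')$ give
$$R_P\Big(\frac{g+g'}2\Big)-R_P(g^*)\le2r\hat\Delta(g,g')-\frac{\Delta^2}4\le4r\Delta+4r^2-\frac{\Delta^2}4\le20r^2 .$$
Since $n'\ge n/2$, we have $r^2\le C(k+L)/n$. This proves the risk bound.

Each candidate is evaluated by solving $N$ linear systems, and there are $M^2$ pairs. Since $k\le n$ in this case, the running time is $\operatorname{poly}(n,d)e^{CL/k}$. ∎

### A.2 Proofs for the lower bounds

*Proof of Theorem 4.1.* Let $\theta=\varepsilon/\Lambda$ and $P=(1-\theta\eta)Q_0+\theta\eta Q_1$. This law satisfies C2, and $R_P(w)\le R_0+\varepsilon$.

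Let $B$ be the event, over the sample and the estimator's randomness, that $R_P(\hat g)>R_0+2\varepsilon$. By accuracy, $\Pr_P(B)\le\delta$. Outside $B$, since $1-\eta\le1-\theta\eta$ and clipping does not increase the loss,
$$R_Q(\operatorname{clip}\hat g)\le R_P(\hat g)+4\eta\le R_0+2\varepsilon+4\eta .$$

Data processing from the mixture indicator gives
$$\operatorname{KL}(Q\|P)\le\eta\log\frac1\theta+(1-\eta)\log\frac{1-\eta}{1-\theta\eta}\le\eta\log\frac1\theta .$$
Data processing to the indicator of $B$ gives $\Pr_Q(B)\log(1/\delta)\le n\operatorname{KL}(Q\|P)+\log2$. ∎

*Proof of Theorem 4.2.* Suppose such an estimator exists. For large $p$, let $t=\lfloor p^\alpha/\log p\rfloor$. Map $x\in\{\pm1\}^p$ to the vector $X$ of all multilinear monomials of degree at most $t$. Its dimension $d$ tends to infinity, and $\log d\le t\log(p+1)\le2p^\alpha$.

Run the estimator on $n=d^K$ mapped examples with the stated $\delta$. Declare the alternative if $\operatorname{clip}\hat g$ has empirical risk below $1-\gamma^2/4$ on $p$ fresh examples. This test takes time $2^{O(p^\alpha)}$. Under the null, every predictor has risk at least $1$, so the test errs with probability $o(1)$ by Hoeffding's inequality.

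Under the alternative, let $s=\sum_{i\in S}x_i$, so that the parity equals $(-1)^{(|S|-s)/2}$. At most $t+1$ integers in $[-t,t]$ are congruent to $|S|$ modulo $2$. Let $\pi$ be the Lagrange polynomial interpolating the parity at these values of $s$. It has degree at most $t$. The nodes are at least $2$ apart, so $|\pi(s)|\le(t+1)p^t$ whenever $|s|\le p$. Since $x_i^2=1$, there is a vector $w$ with $\langle w,X\rangle=\gamma\pi(s)$.

Let $Q$ be the law of $(X,y)$. Let $Q_0$ and $Q_1$ be its conditional laws given $|s|\le t$ and $|s|>t$, taking $Q_1=Q_0$ if the second event is null. Then
$$R_{Q_0}(w)=1-\gamma^2,\qquad \eta\le2e^{-t^2/(2p)}\le2\exp\Big(-\frac{p^{2\alpha-1}}{8\log^2p}\Big).$$
We may take $\Lambda=(1+(t+1)p^t)^2$, for which $\log\Lambda=O(p)$.

Apply Theorem 4.1 with $\varepsilon=\gamma^2/4$. The auxiliary law in its proof is supported on $\{\pm1\}^d\times\{\pm1\}$. The failure probability is at most
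$$O(p)\,\eta\exp\big((2p^\alpha)^c\big)+o(1)=o(1),$$
because $c\alpha<2\alpha-1$ and $\log(1/\delta)\to\infty$. Thus $R_Q(\operatorname{clip}\hat g)\le1-\gamma^2/2+o(1)$ with probability $1-o(1)$, uniformly over $S$. The test again errs with probability $o(1)$, contradicting C3. ∎

*Proof of Theorem 4.3.* Suppose such an estimator exists. Write each observation as $Z=(z,X)\in\mathbb R\times\mathbb R^d$, and set $Y=\operatorname{sign}z$. Train on $n$ observations. Declare the alternative if $\operatorname{clip}\hat g$ has empirical risk below $7/8$ on $d$ fresh ones. For large $d$, this uses at most $d^{1+a}$ observations and time $\exp(O(d^c))$. Under the null, $Y$ is a uniform sign independent of $X$, so the error probability is $o(1)$.

Under the alternative, write $\omega=(\omega_0,\omega')$. With probability $1-o(1)$, we have $d^{-3/4}\le|\omega_0|\le d^{-1/4}$. Fix such an $\omega$, and let $Q$ be the conditional law of $(X,Y)$. Since $\langle\omega,Z\rangle=v$, the vector $w=-\omega'/\omega_0$ satisfies
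$$\langle w,X\rangle=z-v/\omega_0 .$$
Moreover, $z=v\omega_0+\sqrt{1-\omega_0^2}\,g$ for a standard normal $g$ independent of $v$.

Split $Q$ into $Q_0$ and $Q_1$ according to whether $|v|\le1/d$, so that $\eta\le d^{-a}$. Under $Q_0$, we have $|v/\omega_0|\le d^{-1/4}$. Hence, for large $d$,
$$R_{Q_0}(w)=E(|g|-1)^2+o(1)=2-2\sqrt{2/\pi}+o(1)\le\tfrac12,$$
$$\eta R_{Q_1}(w)\le R_Q(w)\le3(2+d^{3/2})\le d^2 .$$

Apply Theorem 4.1 with $\varepsilon=1/10$ and $\Lambda=d^2$. Its failure probability is at most
$$\frac{nd^{-a}\log(10d^2)+\log2}{d}=O(1/\log d).$$
Outside that event, $R_Q(\operatorname{clip}\hat g)\le\frac12+\frac15+4d^{-a}\le\frac34$ for large $d$. The test therefore has error $o(1)$, contradicting C4. ∎

## Appendix B. Low-degree evidence for C4

This appendix supports C4 and is not used in any proof above.

Let $0<a<1/3$, $\rho=d^{-a}$ and $n=\lfloor d^{1+a}\rfloor$. Let $v$ be zero with probability $1-\rho$, and uniform on $[-\sqrt{3/\rho},\sqrt{3/\rho}]$ otherwise. Let $\operatorname{Adv}_D$ be the largest mean, under the alternative, of a polynomial in the data that has degree at most $D$ and unit second moment under the null. We show that $\operatorname{Adv}_D=1+o(1)$ whenever $D=o(d^{1-3a})$.

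Let $h_j$ be the orthonormal Hermite polynomials, and let $\tilde\omega$ be an independent copy of $\omega$. The Hermite expansion of Mao and Wein (2021) reads
$$\operatorname{Adv}_D^2=\sum_{k=0}^DE\langle\omega,\tilde\omega\rangle^k\sum_{j_1+\dots+j_n=k}\ \prod_{i=1}^n\big(Eh_{j_i}(v)\big)^2 .$$

Since $v$ is symmetric with unit variance, $Eh_j(v)=0$ for $j=1,2,3$. By the three-term recurrence, the absolute values of the coefficients of $h_j$ sum to at most $2^j$. Since $|v|\le2/\sqrt\rho$, it follows that $(Eh_j(v))^2\le16^j\rho^{2-j}$ for $j\ge4$.

A nonzero product of total degree $k\ge4$ thus has $s\le k/4$ nonzero indices, and is at most $16^k\rho^{2s-k}$. There are at most $\binom ns\binom{k-1}{s-1}$ such products. For large $d$ we have $k\le n\rho^2$, so
$$\binom ns\rho^{2s}\le(en\rho^2/s)^s\le(4en\rho^2/k)^{k/4}.$$
Finally, $0\le E\langle\omega,\tilde\omega\rangle^k\le(k/d)^{k/2}$. Combining these bounds,
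$$1\le\operatorname{Adv}_D^2\le1+\sum_{k=4}^D\Big(\frac{Ckn}{\rho^2d^2}\Big)^{k/4}=1+o(1).$$
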